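\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\I}{\mathcal I}
\newcommand{\ii}{\mathrm i}
\newcommand{\wh}{\widehat}
\newcommand{\beff}{\widehat\beta^{\mathrm{eff}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}

\title{Efficient Inference for Bi-directional Causal Effects in Mendelian
Randomization without a Kurtosis Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
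Mo and Zhao showed that both causal effects in a stable two-trait feedback
system are identified from GWAS summary data when the direct genetic effects on
the two traits are independent and not both Gaussian. Their central limit
theorem also needs more than eight moments and a nonzero fourth cumulant, and
it does not address optimality. We obtain root-$N$ asymptotic normality and
consistent standard errors under their local-dependence condition, with
$2+\delta$ moments and any departure from Gaussianity. When linkage
disequilibrium splits into independent blocks, we also determine the local
asymptotic minimax variance with both effect distributions unknown, and give an
estimator that attains it at every parameter value. No density or smoothness is
assumed. Two-source independent component analysis with known Gaussian noise
is a special case. For sparse genetic architectures, the gain in efficiency
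over the fourth-order method can be arbitrarily large.

\medskip
\noindent\textbf{Keywords:} Characteristic function; Feedback systems;
Independent component analysis; LD score; Semiparametric efficiency.
\end{abstract}

\section{Introduction}

Mendelian randomization (MR) draws causal conclusions from associations between
genetic variants and traits \citep{ds03}, usually as summarised by genome-wide
association studies (GWAS). If each of two traits may affect the other, a
variant associated with one of them need not be a valid instrument for it.
Causal direction has therefore been studied through mixed fourth moments
\citep{op18}, parametric likelihoods \citep{dmk21} and focused instrument sets
\citep{ly25}. \citet{mz26} recast the problem as noisy independent component
analysis (ICA). Using the stability argument of \citet{lac08}, their Theorem~1
identifies both effects if the direct genetic effects on the two traits are
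independent and at most one is Gaussian. Their Theorem~2 proves asymptotic
normality of a fourth-order estimator, H-JADE, under local linkage
disequilibrium (LD).

The second theorem covers much less than the first. It requires $8+\eta$
moments, which excludes Student effect sizes with eight or fewer degrees of
freedom, and it requires the non-Gaussianity to appear in the fourth cumulant.
It also leaves open how much precision is lost by using only four moments.

For ICA without noise these questions are well understood. Characteristic
functions remove the need for cumulants \citep{cb05}, and efficient estimation
was developed by \citet{ac97} and \citet{cb06}. With Gaussian noise, there are
general identification results \citep{for26}, unbiased estimating functions
\citep{km00}, cumulant estimators \citep{br09,jia25} and
characteristic-function scores for comparing solutions \citep{kum24}.
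Efficiency relative to a fixed set of moment restrictions is treated by
\citet{mzw24}. The efficiency theory of \citet{br87} and \citet{vdv96} for
errors-in-variables and related mixtures concerns a single unknown mixing law
that admits a sufficient statistic. Recent work on correlated designs estimates
the effect distribution of one trait \citep{fan26,hz26}. We know of no earlier
efficient estimator for noisy ICA with two unknown source laws, even for
independent observations. The obstacle is that the noise stays correlated after
demixing, so the demixed coordinates are dependent and the efficient score has
no evident closed form.

\subsection{Our approach and contributions}

Our first result, Theorem~\ref{thm:clt}, removes the fourth-cumulant condition
from Theorem~2 of \citet{mz26} and lowers its moment requirement from $8+\eta$
to $2+\eta/4$, with the same mixing condition. The estimating equations say
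that one source has constant conditional mean and variance given the other. LD
makes the source distributions vary across variants. We show that this
variation is captured by higher-order LD scores, and use those scores as
instruments. Under the assumptions of \citet{mz26}, ordinary LD scores suffice.

Our second result, Theorem~\ref{thm:eff}, concerns independent LD blocks with
known correlation matrices. It gives the exact local minimax variance and a
one-step estimator that attains it. The estimator uses the characteristic
function of each block, following \citet{fm81}, with the regularised weighting
of \citet{cf00}. The main work is the matching lower bound. A function
orthogonal to all our estimating equations corresponds to a perturbation of the
source laws only after Gaussian deconvolution, and the result need not be a
measure. We show that it becomes a genuine score after the source laws are
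convolved with a narrow, positive, band-limited kernel, and that this adds
almost no information.

Section~\ref{sec:model} gives the model, Section~\ref{sec:est} the estimators
and Section~\ref{sec:theory} the two theorems. Section~\ref{sec:comp} makes an
analytical comparison with H-JADE, and Section~\ref{sec:disc} discusses
limitations. All proofs are in the Supplementary Material.

\section{Bi-directional summary-data model}\label{sec:model}

The model and Assumptions~\ref{a:stab}--\ref{a:eff} are those of \citet{mz26}.

\subsection{Cyclic structural model}

Let $\beta=(\beta_{12},\beta_{21})^\top$, where $\beta_{kl}$ is the effect of
trait $l$ on trait $k$. For a candidate value $b$, write
\[
 W(b)=\begin{pmatrix}1&-b_{12}\\-b_{21}&1\end{pmatrix}.
\]
Direct effects on the traits are carried to total effects by $A=W(\beta)^{-1}$.

\begin{assumption}[Stability]\label{a:stab}
$|\beta_{12}\beta_{21}|<1$.
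\end{assumption}

\subsection{Marginal associations under LD}

For $N$ variants with LD correlation matrix $R$ and direct effects
$\alpha\in\R^{N\times2}$, the estimated marginal associations are
\[
 \wh\Gamma=R\alpha A^\top+E .
\]

\begin{assumption}[Summary-statistic error]\label{a:err}
$E$ and $\alpha$ are independent, and row $j$ of $E$ is centred Gaussian with
known covariance $\Sigma_j$.
\end{assumption}

\begin{assumption}[Direct-effect distribution]\label{a:eff}
The entries of $\alpha$ are independent. Those in column $k$ have a common
centred law $G_k$ with variance $\sigma_k^2\in(0,\infty)$. At least one of
$G_1,G_2$ is not Gaussian.
\end{assumption}

We write $\varphi_k$ for the characteristic function of $G_k$ and
$D_\alpha=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$.

\section{Identification and estimation}\label{sec:est}

Spaces of complex functions are regarded as real Hilbert spaces, and a
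superscript $*$ denotes an adjoint. Ties are broken measurably, and an
estimator is set to zero if a step in its definition fails.

\subsection{Higher-order LD scores}

Let $\ell_j=\sum_rR_{jr}^2$ be the LD score and $F_{jr}=R_{jr}/\sqrt{\ell_j}$.
Dividing row $j$ of $\wh\Gamma$ by $\sqrt{\ell_j}$ gives
\[
 x_j=As_j+\widetilde e_j,\qquad s_j=\sum_rF_{jr}\alpha_{r\cdot},\qquad
 \Cov(\widetilde e_j)=\Sigma_j^{\rm ld}=\Sigma_j/\ell_j .
\]
Every $s_j$ has covariance $D_\alpha$, but its law depends on $j$. Define the
\emph{profile} of a finitely supported unit vector $w$ to be
$a=(a^{(3)},a^{(4)},\ldots)$, where $a^{(m)}=\sum_rw_r^m$. Let $\mathcal K$ be
the closure of the set of profiles in the compact product space
$[-1,1]^{\mathbb N}$, and let $a_j$ be the profile of row $j$ of $F$.
Fourth-order LD scores were used by \citet{oc19}, and $a_j^{(4)}$ is the
attenuation factor of \citet{mz26}.

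\begin{lemma}[Source laws under LD]\label{lem:profile}
Let $G$ be a centred law with a finite moment of order $2+\delta$, $\delta>0$.
There is a weakly continuous family $(G_a)_{a\in\mathcal K}$ of centred laws,
with the variance of $G$ and uniformly bounded moments of order $2+\delta$,
such that $\sum_rw_rX_r\sim G_a$ whenever the $X_r$ are i.i.d.\ from $G$ and
$w$ has profile $a$. If $G$ is not Gaussian and $a^{(4)}>0$, then $G_a$ is not
Gaussian. If $G$ has a fourth moment, $\cum_4(G_a)=a^{(4)}\cum_4(G)$.
\end{lemma}

List the monomials in the coordinates of $a$ as $h_1=1,h_2,\ldots$, and put
$h(a)=(2^{-i}h_i(a))_{i\ge1}\in\ell^2$. This vector will be our instrument.

\subsection{Identification by conditional mean and variance}

For a $2\times2$ matrix $W$, put $y=Wx_j$ and
$\Lambda=W\Sigma_j^{\rm ld}W^\top$. With $l=3-k$, define two functions of
$(k,t)\in\{1,2\}\times[-1,1]$:
\begin{align*}
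 f_j^{(1)}(W)&=(y_l-\ii t\Lambda_{12})\,e^{\ii ty_k+t^2\Lambda_{kk}/2},\\
 f_j^{(2)}(W)&=\{(y_l-\ii t\Lambda_{12})^2-\Lambda_{ll}-1\}\,
 e^{\ii ty_k+t^2\Lambda_{kk}/2}.
\end{align*}
These are corrections for Gaussian error in the sense of \citet{ste89}. If
$v=WAs_j$, then
$\E\{\exp(\ii u^\top y+u^\top\Lambda u/2)\mid\alpha\}=\exp(\ii u^\top v)$.
Differentiating in $u_l$ at zero gives
\begin{equation}\label{eq:corrected}
 \E\{f_j^{(1)}(W)\mid\alpha\}=v_le^{\ii tv_k},\qquad
 \E\{f_j^{(2)}(W)\mid\alpha\}=(v_l^2-1)e^{\ii tv_k}.
\end{equation}

\begin{proposition}[Global and local identification]\label{prop:id}
Let $s$ have covariance $D_\alpha$ and independent centred components, not both
Gaussian. For $v=Ms$, let $\mu^{(1)}(M)$ and $\mu^{(2)}(M)$ be the expectations
of the right-hand sides in \eqref{eq:corrected}.
\begin{enumerate}
\item If $\Cov(v)=I_2$, both functions vanish identically if and only if
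$MD_\alpha^{1/2}$ is a signed permutation matrix.
\item If the derivative of $\mu^{(1)}$ at $I_2$ in the direction $\Delta$
vanishes, then $\Delta_{12}=\Delta_{21}=0$.
\end{enumerate}
\end{proposition}

Part (i) is a form of the classical characterisation of normality by linear
homoscedastic regression \citep{klr73}. The variance condition is needed
because mean independence can survive a rotation \citep{rsz25}. Part (ii) shows
that it can be dropped locally, which is why $2+\delta$ moments will suffice.

\subsection{Estimation and causal recovery}\label{sec:pilot}

In $\HH_0=\ell^2\otimes L^2(\{1,2\}\times[-1,1])$, define
\[
 m_N^{(r)}(W)=\frac1N\sum_{j=1}^Nh(a_j)\otimes f_j^{(r)}(W),\qquad r=1,2 .
\]
Let $\wh R_s=N^{-1}\sum_j(x_jx_j^\top-\Sigma_j^{\rm ld})$. First minimise
$\|m_N^{(1)}(W)\|^2+\|m_N^{(2)}(W)\|^2$ subject to $W\wh R_sW^\top=I_2$. Order
the rows of the minimiser so that $|W_{12}W_{21}|\le|W_{11}W_{22}|$, and set
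$\widetilde\beta=(-W_{12}/W_{11},-W_{21}/W_{22})^\top$.

Next put $m_N(b)=m_N^{(1)}\{W(b)\}$ and
$\wh Q=\partial m_N(\widetilde\beta)$, a linear map from $\R^2$ to $\HH_0$. The
estimator $\wh\beta$ is the solution of $\wh Q^*m_N(b)=0$ nearest to
$\widetilde\beta$.

For standard errors, divide the variants into consecutive batches $\mathcal B$
of length $l_N$, discarding any remainder, and set
\[
 \wh u_j=-(\wh Q^*\wh Q)^{-1}\wh Q^*
 \bigl[h(a_j)\otimes f_j^{(1)}\{W(\wh\beta)\}\bigr],\qquad
 \wh\Sigma_\beta=\frac1N\sum_{\mathcal B}
 \Bigl(\sum_{j\in\mathcal B}\wh u_j\Bigr)
 \Bigl(\sum_{j\in\mathcal B}\wh u_j\Bigr)^{\!\top}.
\]

\subsection{A one-step update from LD blocks}\label{sec:onestep}

Suppose now that the variants fall into $n$ independent blocks of size at most
$m_0$. Block $i$ has design $D_i=(m_i,R_i,\Omega_i)$, consisting of its size,
its LD matrix and the covariance of its errors stacked by variant. It has
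summary statistics $Y_i\in\R^{m_i\times2}$, and we observe $O_i=(D_i,Y_i)$. For
a generic block we drop the index and write $Y=R\alpha A^\top+E$. Designs are
padded with zeros and viewed as Euclidean vectors.

For $\tau\in\R^{m_0\times2}$, of which a block uses the first $m$ rows, let
\[
 \psi_\tau(O;b)=\exp\bigl[\ii\langle\tau,YW(b)^\top\rangle
 +\tfrac12\Var\{\langle\tau,EW(b)^\top\rangle\mid D\}\bigr].
\]
We omit $b$ when $b=\beta$. For pairs of functions $\varphi$ and $\mu$, write
\[
 \Phi_\varphi(U)=\prod_{r,k}\varphi_k(U_{rk}),\qquad
 \Phi'_\varphi[\mu](U)=\sum_{r,k}\mu_k(U_{rk})
 \prod_{(r',k')\ne(r,k)}\varphi_{k'}(U_{r'k'}).
\]
Then $\E(\psi_\tau\mid D,\alpha)=e^{\ii\langle R\tau,\alpha\rangle}$ and
$\E(\psi_\tau\mid D)=\Phi_\varphi(R\tau)$.

To estimate $\varphi$, fix $c_0>0$ and let $\mathcal A$ be the event that the
smallest eigenvalue of $R$ is at least $c_0$. Let $p$ and $\wh p$ be its
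probability and sample frequency. Let $Z(b)\in\R^2$ be the first row of
$R^{-1}YW(b)^\top$ on $\mathcal A$, and zero otherwise. On $\mathcal A$, let
$v_k(b)$ be the known error variance of $Z_k(b)$ and put
\[
 \psi_{k,u}(O;b)=\exp\{\ii uZ_k(b)+u^2v_k(b)/2\}.
\]
This is $\psi_\tau$ for the $\tau$ such that $R\tau$ has the single nonzero
entry $u$ in position $(1,k)$. Let $\wh\varphi_k(u;b)$ be its average over the
blocks in $\mathcal A$.

Let $\nu$ be the measure with density $e^{-|z|^4}$ in $z=(\tau,\omega)$, where
$\omega$ has the dimension of $D$. In $\HH=L^2(\nu)\oplus\R^2$, our estimating
function is
\[
 \wh g(b)=\frac1n\sum_{i=1}^n\Bigl(
 e^{\ii\langle\omega,D_i\rangle}
 \{\psi_\tau(O_i;b)-\Phi_{\wh\varphi(\cdot;b)}(R_i\tau)\},\ Z_i(b)\Bigr).
\]
Its last component records that the direct effects have mean zero. Its
influence function will be shown to be
\begin{equation}\label{eq:xi}
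 \xi(O)=\Bigl(e^{\ii\langle\omega,D\rangle}\{\psi_\tau-\Phi_\varphi(R\tau)\}
 -\E_{D'}L(O,D'),\ Z\Bigr),
\end{equation}
where $D'$ is an independent design and
\[
 L(O,D')=e^{\ii\langle\omega,D'\rangle}\Phi'_\varphi[\chi](R'\tau),\qquad
 \chi_k(u)=p^{-1}1_{\mathcal A}\{\psi_{k,u}(O)-\varphi_k(u)\}.
\]
Define $\wh\xi_i$ from $\xi(O_i)$ by substituting $\wh\beta$,
$\wh\varphi(\cdot;\wh\beta)$, $\wh p$ and the empirical law of the designs. Put
$\wh V=n^{-1}\sum_i\wh\xi_i\otimes\wh\xi_i$, $\wh J=-\partial\wh g(\wh\beta)$
and $\lambda_n=1/\log n$. The updated estimator is
\begin{equation}\label{eq:eff}
 \beff=\wh\beta+\wh\I^{-1}\wh J^*(\wh V+\lambda_n)^{-1}\wh g(\wh\beta),
 \qquad \wh\I=\wh J^*(\wh V+\lambda_n)^{-1}\wh J .
\end{equation}

\section{Theoretical properties}\label{sec:theory}

\subsection{Asymptotic distribution under local LD}

\begin{assumption}[Moments and local dependence]\label{a:mix}
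For some $\delta>0$:
\begin{enumerate}
\item $G_1$ and $G_2$ have finite moments of order $2+\delta$, and
$\sup_{N,j}\|\Sigma_j^{\rm ld}\|<\infty$;
\item the array $(x_j)$ is strongly mixing, with
$\sum_{r\ge1}\alpha_{\rm mix}(r)^{\delta/(2+\delta)}<\infty$;
\item $\liminf_NN^{-1}\sum_ja_j^{(4)}>0$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Root-$N$ inference without a kurtosis condition]\label{thm:clt}
Let Assumptions~\ref{a:stab}--\ref{a:mix} hold, with $l_N\to\infty$ and
$l_N=o(N)$. There is a bounded sequence of nonrandom covariance matrices
$\Sigma_{\beta,N}$ such that
\[
 d_{\rm BL}\bigl[\mathcal L\{\sqrt N(\wh\beta-\beta)\},\,
 \mathcal N(0,\Sigma_{\beta,N})\bigr]\to0,\qquad
 \wh\Sigma_\beta-\Sigma_{\beta,N}\xrightarrow{p}0,
\]
where $d_{\rm BL}$ is the bounded-Lipschitz distance. If $G_1$ and $G_2$ also
have finite fourth cumulants that are not both zero, the same holds with $h$
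replaced by the constant $1$.
\end{theorem}

Assumptions~4 and~5 of \citet{mz26} imply Assumption~\ref{a:mix} with
$\delta=\eta/4$, as well as the condition in the last sentence. Thus
Theorem~\ref{thm:clt} applies whenever their Theorem~2 does, and then needs the
same inputs as H-JADE. Wald intervals are asymptotically valid whenever the
relevant diagonal entry of $\Sigma_{\beta,N}$ stays away from zero.

\subsection{Efficiency under block LD}

\begin{assumption}[LD blocks]\label{a:block}
The designs $D_i$ are i.i.d.\ from a fixed law, with $m_i\le m_0$ and $p>0$.
Given the designs, Assumption~\ref{a:eff} holds, and the block errors are
$\mathcal N(0,\Omega_i)$, independent of each other and of $\alpha$. For a
constant $C_0$,
\[
 C_0^{-1}R_i^2\otimes I_2\preceq\Omega_i\preceq C_0I_{2m_i}.
\]
\end{assumption}

Independent blocks are a standard approximation to human LD \citep{bp16}. The
displayed condition holds for the usual error covariance $R_i\otimes\Sigma$
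with $\Sigma$ positive definite. Sample overlap and singular blocks are allowed.
Blocks of size one give ICA with known heteroscedastic Gaussian noise.

Fix $\delta>0$. Let $\Theta$ be the set of $\vartheta=(\beta,G_1,G_2)$ that
satisfy Assumptions~\ref{a:stab} and~\ref{a:eff} and have finite moments of
order $2+\delta$. Give it the Euclidean distance in $\beta$ plus the Wasserstein
distances of order $2+\delta$ in $G_1$ and $G_2$. Let $S$ be the score of one
block for $\beta$. The nuisance scores are
\begin{equation}\label{eq:nuis}
 \E\Bigl\{\sum_{r,k}d_k(\alpha_{rk})\Bigm|O\Bigr\},\qquad
 d_k\in L^2(G_k),\quad\int d_k\,dG_k=\int xd_k(x)\,dG_k(x)=0 .
\end{equation}
The semiparametric information $\I_{\rm sp}(\vartheta)$ is the covariance of
the residual of $S$ after projection on their closure.

\begin{theorem}[Efficient estimation]\label{thm:eff}
Let Assumption~\ref{a:block} hold. For every $\vartheta\in\Theta$ there is a
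positive definite matrix $\I_*=\I_*(\vartheta)$ with the following properties,
for every $c\in\R^2$.
\begin{enumerate}
\item $\sqrt n(\beff-\beta)\xrightarrow{d}\mathcal N(0,\I_*^{-1})$ and
$\wh\I\xrightarrow{p}\I_*$.
\item $c^\top\I_*c=\liminf_{\vartheta'\to\vartheta}
c^\top\I_{\rm sp}(\vartheta')c$.
\item Let $\mathcal U_\epsilon$ be the ball of radius $\epsilon$ about
$\vartheta$ in $\Theta$. Every sequence of estimators $T_n$ satisfies
\[
 \lim_{M\to\infty}\lim_{\epsilon\to0}\liminf_{n\to\infty}
 \sup_{\vartheta'\in\mathcal U_\epsilon}
 \E_{\vartheta'}\min\bigl[M,\,n\{c^\top(T_n-\beta')\}^2\bigr]
 \ \ge\ c^\top\I_*^{-1}c .
\]
For $T_n=\beff$ equality holds, also with $\limsup$ in place of $\liminf$.
\end{enumerate}
\end{theorem}

Part (iii) is efficiency in the local minimax sense, as in \citet{cha87}. By
part (ii), the bound is the lower semicontinuous envelope of the usual
semiparametric information. In particular it does not depend on $c_0$ or $\nu$.

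\section{Comparison with H-JADE}\label{sec:comp}

The bound simplifies when neither trait affects the other and the two samples
do not overlap. This case governs local power against the null of no causal
effect.

\begin{proposition}[Adaptation and efficiency gain]\label{prop:gain}
In Theorem~\ref{thm:eff}, let $\beta=0$ and let the errors for the two traits
be independent given the design.
\begin{enumerate}
\item $\I_*$ equals the Fisher information for $\beta$ with $G_1,G_2$ known.
\item Suppose that all blocks have size one and error covariance
$\varsigma^2I_2$. Let each $G_k$ be a nontrivial mixture of a point mass at
zero and a centred Gaussian law. As $\varsigma\to0$, the diagonal entries of
$\I_*^{-1}$ are $O(\varsigma^2)$, whereas the two asymptotic variances of H-JADE
tend to positive limits.
\end{enumerate}
\end{proposition}

Since $\varsigma^2$ is inversely proportional to the GWAS sample size, larger
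studies keep improving $\beff$ in this sparse model, while the precision of
H-JADE levels off.

\section{Discussion and conclusion}\label{sec:disc}

Under local LD, the conditions that identify the two causal effects also permit
root-$N$ inference, given slightly more than two moments and a matching mixing
rate. Under block LD, the best local minimax variance is attainable without a
model for the genetic architecture.

The efficiency theorem needs independent blocks of bounded size and their LD
matrices, which is more than Theorem~\ref{thm:clt} asks. We have not shown that
$\I_*=\I_{\rm sp}$ at every point, although Theorem~\ref{thm:eff}(iii) rules out
any gain that is uniform over a neighbourhood. Both theorems retain the
independence of direct effects across traits. Finally, the results are
asymptotic. We report no simulations, and the tuning choices were made for
convenience of proof.

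\clearpage
\setcounter{section}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Technical details for the block model}\label{sec:tech}

Assumption~\ref{a:block} holds throughout this section. The three lemmas stated
here are proved in Section~\ref{sec:proofs}.

\subsection{Scores and the information matrix}

Given $(D,\alpha)$, a block follows a Gaussian location model. By
Assumption~\ref{a:block}, its mean lies in the range of $\Omega$ and has
Mahalanobis norm at most $C|\alpha|$. The complete-data model is therefore
differentiable in quadratic mean. Its score $S^{\rm c}$ for $\beta$ satisfies
\begin{equation}\label{eq:score}
 c^\top S^{\rm c}
 =\bigl\langle R\alpha(\partial_cA)^\top,\Omega^+E\bigr\rangle,
 \qquad \E|S^{\rm c}|^2\le C\,\E|\alpha|^2 .
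\end{equation}
Here matrices are stacked by variant, $\Omega^+$ is the pseudo-inverse, and
$\partial_c$ is the derivative in the direction $c$. Differentiability in
quadratic mean passes to any statistic, and the new score is the conditional
expectation of the old one \citep{lcy88}. Hence $S=\E(S^{\rm c}\mid O)$. The
same applies when the $G_k$ also move along paths with bounded scores.

Define $\Xi:L^2(O)\to\HH$ by $\Xi g=\E(g\xi)$. Let $S_*$ be the coordinatewise
projection of $S$ on $(\ker\Xi)^\perp$, and set
\[
 \I_*=\Cov(S_*),\qquad V=\E(\xi\otimes\xi)=\Xi\Xi^*,\qquad J=\E(\xi S^\top).
\]
Both $S$ and $\xi$ have mean zero given $D$, and hence so does $S_*$. For
$\lambda>0$ put
\[
 S_\lambda=J^*(V+\lambda)^{-1}\xi=\Xi^*\Xi(\Xi^*\Xi+\lambda)^{-1}S,\qquad
 \I_\lambda=J^*(V+\lambda)^{-1}J=\E(S_\lambda S^\top).
\]
The function $x/(x+\lambda)$ lies in $[0,1]$ and increases to $1\{x>0\}$ as
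$\lambda\downarrow0$. The spectral theorem therefore gives
\begin{equation}\label{eq:spectral}
 \Cov(S_\lambda)\preceq\I_\lambda,\qquad
 \I_\lambda\uparrow\I_*,\qquad S_\lambda\to S_*\ \text{in }L^2 .
\end{equation}

\begin{lemma}[The orthogonal complement]\label{lem:ker}
Let $g\in L^2(O)$ satisfy $\E(g\mid D)=0$, and put $\mu_k(u)=\E\{g\chi_k(u)\}$.
Then $\Xi g=0$ if and only if $\E(gZ)=0$ and, almost surely,
\begin{equation}\label{eq:ker}
 \E(g\psi_\tau\mid D)=\Phi'_\varphi[\mu](R\tau)\quad\text{for all }\tau .
\end{equation}
Moreover, $0\prec\I_*\preceq\I_{\rm sp}$.
\end{lemma}

\subsection{Band-limited smoothing}

Choose an even integer $\kappa>3+\delta$, and let $q$ be the probability density
proportional to
\[
 \sum_{x_0\in\{0,\pm\pi/2\}}
 \Bigl\{\frac{\sin(x-x_0)}{x-x_0}\Bigr\}^{\kappa}.
\]
It is symmetric and has a compactly supported Fourier transform. Since sine and
cosine have no common zero, it is bounded above and below by positive multiples
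of $(1+|x|)^{-\kappa}$. Let $\eta$ have i.i.d.\ entries with density $q$,
independent of everything else. For $\rho>0$ put
\[
 \alpha^\rho=\alpha+\rho\eta,\qquad O^\rho=(D,\,Y+\rho R\eta A^\top).
\]
Then $O^\rho$ is a block with parameter
$\vartheta^\rho=(\beta,G_1^\rho,G_2^\rho)\in\Theta$, and
$\vartheta^\rho\to\vartheta$ as $\rho\to0$.

\begin{lemma}[Smoothing produces nuisance scores]\label{lem:smooth}
If $g\in L^2(O)$ satisfies $\E(g\mid D)=0$ and $\Xi g=0$, then
$\E(g\mid O^\rho)$ is a nuisance score of the form \eqref{eq:nuis} at
$\vartheta^\rho$, for every $\rho>0$.
\end{lemma}

\subsection{Expansion of the estimating function}

\begin{lemma}[Stochastic expansion]\label{lem:exp}
The operators $V$ and $J$ are norm-continuous in $\vartheta$. Suppose the data
are generated under $\vartheta_n\to\vartheta$, and let $\beta,\xi,V,J$ refer to
$\vartheta_n$. With $\gamma=\min\{1/2,\delta/(2+\delta)\}$,
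\[
 \wh g(\wh\beta)=\frac1n\sum_i\xi(O_i)-\wh J(\wh\beta-\beta)+O_p(n^{-1}),
 \qquad \|\wh J-J\|+\|\wh V-V\|=O_p(n^{-\gamma}).
\]
\end{lemma}

\section{Proofs of the theoretical results}\label{sec:proofs}

We repeatedly use the fact that a law is Gaussian if the logarithm of its
characteristic function is quadratic near zero.

\subsection{Proof of Lemma~\ref{lem:profile}}

\begin{proof}
Let unit vectors $w^{(n)}$ have profiles tending to $a$. Order their entries by
decreasing absolute value, so that $|w_r^{(n)}|\le r^{-1/2}$. Along a
subsequence, $w_r^{(n)}\to w_r$ for all $r$. Dominated convergence gives
$\sum_rw_r^m=a^{(m)}$ for $m\ge3$. These numbers determine all moments of the
measure $\sum_rw_r^4\delta_{w_r}$ on $[-1,1]$. So $a$ determines the nonzero
$w_r$ and their multiplicities.

Take $r_n\to\infty$ so slowly that
$\sum_{r\le r_n}(w_r^{(n)}-w_r)^2\to0$. The first $r_n$ terms of
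$\sum_rw_r^{(n)}X_r$ converge in $L^2$, and Lindeberg's theorem applies to the
rest. The limit in law is
\[
 \sum_rw_rX_r+\Bigl(1-\sum_rw_r^2\Bigr)^{1/2}X_0,
\]
where $X_0$ is an independent centred Gaussian variable with the variance of
$G$. This law depends only on $a$; call it $G_a$. As every approximating
sequence has this limit, a diagonal argument gives continuity on $\mathcal K$.
The moment bound follows from Rosenthal's inequality and Fatou's lemma, and the
cumulant formula from additivity. If $a^{(4)}>0$, then $w_1\ne0$. By Cram\'er's
decomposition theorem, $G_a$ can then be Gaussian only if $G$ is.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:id}}

\begin{proof}
(i) Sufficiency follows from independence. For necessity, standardise $s$ and
let $K_1,K_2$ be the logarithms of the characteristic functions of its
components, which are twice continuously differentiable near zero. Up to a
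sign, $v_1=c_1s_1+c_2s_2$ and $v_2=-c_2s_1+c_1s_2$, with $c_1^2+c_2^2=1$. Thus
\[
 \log\E e^{\ii tv_1+\ii uv_2}=K_1(c_1t-c_2u)+K_2(c_2t+c_1u).
\]
The two conditions say that the first and second derivatives in $u$ at zero are
$0$ and $-1$:
\[
 -c_2K_1'(c_1t)+c_1K_2'(c_2t)=0,\qquad
 c_2^2K_1''(c_1t)+c_1^2K_2''(c_2t)=-1 .
\]
If $c_1c_2\ne0$, differentiating the first equation gives
$K_1''(c_1t)=K_2''(c_2t)$. The second then shows that both equal $-1$, so both
sources are Gaussian. Hence $c_1c_2=0$.

(ii) Let $\phi_k$ be the characteristic function of $s_k$. The derivative at
$(k,t)$ is
\begin{equation}\label{eq:jac}
 \ii\{t\Delta_{kl}\sigma_l^2\phi_k(t)-\Delta_{lk}\phi_k'(t)\}.
\end{equation}
Take $k$ such that $s_k$ is not Gaussian. Then $\phi_k'/\phi_k$ is not linear
near zero. If \eqref{eq:jac} vanishes, this forces $\Delta_{lk}=0$ and then
$\Delta_{kl}=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

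We use two facts about centred scalar functions $u_j$ of $x_j$ under
Assumption~\ref{a:mix}(ii). First, Davydov's inequality gives
\begin{equation}\label{eq:dav}
 |\Cov(u_j,u_{j+r})|\le C\alpha_{\rm mix}(r)^{\delta/(2+\delta)}
 \|u_j\|_{2+\delta}\|u_{j+r}\|_{2+\delta}.
\end{equation}
For summands in $\HH_0$, we apply this at each coordinate and integrate.
Second, suppose that $\|u_j\|_{2+\delta}$ is uniformly bounded. Lemma~S1 of
\citet{mz26} then states that $N^{-1/2}\sum_ju_j$ is asymptotically normal if
its variance converges. It also states that the variables
$l_N^{-1}(\sum_{j\in\mathcal B}u_j)^2$ are asymptotically uniformly integrable,
uniformly over intervals $\mathcal B$ of length $l_N\to\infty$.

\begin{proof}
For later use, we let the data be generated under parameters
$\vartheta_N\to\vartheta$ in $\Theta$, with a common bound on the mixing
coefficients. It suffices to prove the conclusions along a further subsequence
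of any subsequence. We may therefore assume that the empirical law of the $a_j$
converges weakly to a law $\Pi$ on $\mathcal K$. By
Assumption~\ref{a:mix}(iii), its support contains a point $a_0$ with
$a_0^{(4)}>0$.

\emph{Step 1: uniform convergence.}
Let $\mu_a^{(r)}$ be the functions of Proposition~\ref{prop:id} for
$s\sim G_{1,a}\otimes G_{2,a}$. We claim that, uniformly on compact sets of $W$,
\begin{equation}\label{eq:ulln}
 m_N^{(r)}(W)\xrightarrow{p}m^{(r)}(W)
 :=\int h(a)\otimes\mu_a^{(r)}(WA)\,\Pi(da),
\end{equation}
and likewise for the derivative of $m_N^{(1)}$. All summands are continuous in
$(W,x_j,\Sigma_j^{\rm ld})$ and bounded by $C(1+|x_j|^2)$, which is uniformly
integrable. After truncation in $|x_j|$, they are bounded and equicontinuous in
$W$. So \eqref{eq:dav} and a finite covering show that the averages are
uniformly close to their expectations.

Those expectations are given by \eqref{eq:corrected}. Replacing $\vartheta_N$ by
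$\vartheta$ changes them by $o(1)$, because the direct effects can be coupled so
that the two versions of $s_j$ differ by $o(1)$ in $L^2$, uniformly in $j$. By
Lemma~\ref{lem:profile}, the resulting terms are continuous in $(W,a_j)$, and
the claim follows. The same argument gives
$\wh R_s\xrightarrow{p}AD_\alpha A^\top$.

By the Stone--Weierstrass theorem, the monomials $h_i$ span a dense subspace of
$C(\mathcal K)$. Thus, for any continuous map $a\mapsto f_a$,
\begin{equation}\label{eq:sw}
 \int h(a)\otimes f_a\,\Pi(da)=0\quad\Longrightarrow\quad f_{a_0}=0 .
\end{equation}
By Lemma~\ref{lem:profile}, Proposition~\ref{prop:id} applies at $a_0$.

\emph{Step 2: consistency.}
The feasible matrices are $U\wh R_s^{-1/2}$ with $U$ orthogonal, and the
criterion converges uniformly in $U$. By \eqref{eq:sw} and
Proposition~\ref{prop:id}(i), its limit vanishes exactly when $W$ is a signed
row permutation of $D_\alpha^{-1/2}W(\beta)$. The minimiser therefore approaches
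this finite set. By Assumption~\ref{a:stab}, the recovery rule is continuous
near the set and equals $\beta$ on it. Hence
$\widetilde\beta\xrightarrow{p}\beta$.

\emph{Step 3: linearisation.}
Let $Q$ be the derivative of $m^{(1)}\{W(b)\}$ at $\beta$. A direction $c$ for
$b$ gives $\Delta=(\partial_cW)A$, whose off-diagonal entries are those of $c$
multiplied by $-(1-\beta_{12}\beta_{21})^{-1}$. By \eqref{eq:sw} and
Proposition~\ref{prop:id}(ii), $Q$ is injective. Step~1 gives
$\wh Q\xrightarrow{p}Q$. By \eqref{eq:corrected} and independence, each summand
of $m_N(\beta_N)$ has mean zero, so $m_N(\beta_N)=O_p(N^{-1/2})$.

With probability tending to one, the map
$b\mapsto b-(Q^*Q)^{-1}\wh Q^*m_N(b)$ sends a small fixed ball about $\beta$
into itself and has Lipschitz constant at most $1/2$ there. Its fixed point is
the only root in the ball and lies within $O_p(N^{-1/2})$ of $\beta_N$. It is
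therefore the root nearest to $\widetilde\beta$. Put
$Q_N=\E\,\partial m_N(\beta_N)$, which tends to $Q$. A mean-value expansion gives
\begin{equation}\label{eq:lin}
 \wh\beta-\beta_N=\frac1N\sum_ju_j+o_p(N^{-1/2}),\qquad
 u_j=-(Q_N^*Q_N)^{-1}Q_N^*\bigl[h(a_j)\otimes f_j^{(1)}\{W(\beta_N)\}\bigr].
\end{equation}
The $u_j$ are centred and bounded by $C(1+|x_j|)$. By \eqref{eq:dav}, the
matrices $\Sigma_{\beta,N}=N^{-1}\Cov(\sum_ju_j)$ are bounded. Along a
subsequence on which they converge, the quoted lemma and the Cram\'er--Wold
device give the normal limit.

\emph{Step 4: standard errors.}
Consider first the batch estimator formed from the $u_j$. By \eqref{eq:dav}, its
mean differs from $\Sigma_{\beta,N}$ by at most
\[
 C\sum_{r\ge1}\min(r/l_N,1)\,\alpha_{\rm mix}(r)^{\delta/(2+\delta)}
 +Cl_N/N=o(1).
\]
The normalised squared batch sums are asymptotically uniformly integrable. After
truncation, their average has variance $O(l_N/N)$ by mixing. So this estimator
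is consistent.

Replacing $Q_N$ by $\wh Q$ changes the batch sums by amounts whose squares total
$o_p(N)$. Replacing $\beta_N$ by $\wh\beta$ changes the sum over $\mathcal B$ by
at most $O_p(N^{-1/2})X_{\mathcal B}$, where
$X_{\mathcal B}=\sum_{j\in\mathcal B}(1+|x_j|^2)$. We have
$\sum_{\mathcal B}X_{\mathcal B}=O_p(N)$. Uniform integrability and $l_N=o(N)$
give $\max_{\mathcal B}X_{\mathcal B}=o_p(N)$. These squared changes also total
$o_p(N)$, and the Cauchy--Schwarz inequality gives
$\wh\Sigma_\beta-\Sigma_{\beta,N}\xrightarrow{p}0$.

\emph{Step 5: the constant instrument.}
If $h=1$, we need the conclusions of Proposition~\ref{prop:id} for the mixture
$\int G_{1,a}\otimes G_{2,a}\,\Pi(da)$. Its components share their mean and
covariance. Its fourth cumulant tensor is therefore diagonal, with standardised
entries $\kappa_k=\sigma_k^{-4}\cum_4(G_k)\int a^{(4)}d\Pi$, not both zero. If
both moment functions vanish, differentiation at $t=0$ shows that
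$\cum(v_1,v_1,v_1,v_2)=\cum(v_1,v_1,v_2,v_2)=0$. That is,
\[
 c_1c_2(c_2^2\kappa_2-c_1^2\kappa_1)=0,\qquad
 c_1^2c_2^2(\kappa_1+\kappa_2)=0,
\]
which forces $c_1c_2=0$. Finally, \eqref{eq:jac} is linear in $\phi_k$, so it
holds with the marginal characteristic function of the mixture. That marginal is
not Gaussian when $\kappa_k\ne0$. Steps~1--4 now apply as before.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ker}}

\begin{proof}
By \eqref{eq:xi}, the second component of $\Xi g$ is $\E(gZ)$, and the first is
\[
 \E\Bigl[e^{\ii\langle\omega,D\rangle}
 \bigl\{\E(g\psi_\tau\mid D)-\Phi'_\varphi[\mu](R\tau)\bigr\}\Bigr].
\]
This is continuous in $(\tau,\omega)$. By uniqueness of Fourier transforms, it
vanishes if and only if the term in braces vanishes almost surely for each
$\tau$. Continuity in $\tau$ gives a common null set. This proves the
equivalence. Note that $\mu_k(0)=0$.

If $g$ is the nuisance score \eqref{eq:nuis}, conditioning on $(D,\alpha)$ gives
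$\mu_k(u)=\int e^{\ii ux}d_k\,dG_k$, together with \eqref{eq:ker} and
$\E(gZ_k)=p\int xd_k\,dG_k=0$. So all nuisance scores lie in $\ker\Xi$, and
$\I_*\preceq\I_{\rm sp}$.

Suppose $c^\top\I_*c=0$. Then $g=c^\top S$ satisfies \eqref{eq:ker}. Take a
nonsingular block for which \eqref{eq:ker} holds, and choose $\tau$ so that
$R\tau$ has first row $(u_1,u_2)$ and no other nonzero row. Let
$\Delta=W(\beta)\partial_cA$. Differentiating $\E(\psi_\tau\mid D)$ in the true
parameter gives
\[
 \sum_{k,l}u_k\Delta_{kl}\frac{\partial}{\partial u_l}
 \{\varphi_1(u_1)\varphi_2(u_2)\}
 =\E(g\psi_\tau\mid D)
 =\mu_1(u_1)\varphi_2(u_2)+\varphi_1(u_1)\mu_2(u_2).
\]
Divide by $\varphi_1\varphi_2$ near zero, and put $K_k=\log\varphi_k$. It follows
that $\Delta_{12}u_1K_2'(u_2)+\Delta_{21}u_2K_1'(u_1)$ is a function of $u_1$
plus a function of $u_2$. Its mixed derivative therefore vanishes:
\[
 \Delta_{12}K_2''(u_2)+\Delta_{21}K_1''(u_1)=0 .
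\]
Both $K_k''(0)$ are nonzero, and at least one $K_k''$ is not constant near zero.
Hence $\Delta_{12}=\Delta_{21}=0$. These entries are those of $c$ divided by
$1-\beta_{12}\beta_{21}$, so $c=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
Constants in this proof may depend on $\rho$. Let $q_\rho$ be the density of
$\rho\eta_{11}$ and $\widehat q_\rho$ its characteristic function. The two-sided
bound on $q$ implies
\begin{equation}\label{eq:moderate}
 q_\rho(x-y)\le Cq_\rho(x)(1+|y|)^\kappa .
\end{equation}
Choose a real, even, smooth function $\Upsilon$ of compact support that equals
one on the support of $\widehat q_\rho$. Let $e_v$ be the real function with
Fourier transform $\Upsilon(u)e^{vu^2/2}$. It is a Schwartz function, uniformly
for $v$ in a bounded set. By \eqref{eq:moderate}, $|q_\rho*e_v|\le Cq_\rho$ for
such $v$.

On $\mathcal A$ we have $Z_k=\alpha_{1k}+\zeta_k$, where $\zeta_k$ is
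$\mathcal N(0,v_k)$ given $(D,\alpha)$ and $v_k$ is bounded. Define
\[
 f_k(x)=p^{-1}\E\bigl\{g1_{\mathcal A}\,(q_\rho*e_{v_k})(x-Z_k)\bigr\}.
\]
Since $\E(g\mid D)=0$, its Fourier transform is
\[
 p^{-1}\E\bigl(g1_{\mathcal A}e^{\ii uZ_k+u^2v_k/2}\bigr)\widehat q_\rho(u)
 =\mu_k(u)\widehat q_\rho(u)=:\mu_k^\rho(u).
\]
The law $G_k^\rho$ has the positive density
$\pi_k(x)=\E q_\rho(x-\alpha_{1k})$. By \eqref{eq:moderate} and the
Cauchy--Schwarz inequality,
\begin{align*}
 f_k(x)^2&\le C\,\E\{g^2q_\rho(x-\alpha_{1k})\}\,
 \E\{1_{\mathcal A}(1+|\zeta_k|)^{2\kappa}q_\rho(x-\alpha_{1k})\}\\
 &\le C\,\E\{g^2q_\rho(x-\alpha_{1k})\}\,\pi_k(x).
\end{align*}
Thus $d_k=f_k/\pi_k$ satisfies $\int d_k^2\,dG_k^\rho\le C\E g^2<\infty$. The
value and derivative of $\mu_k^\rho$ at zero give $\int d_k\,dG_k^\rho=0$ and
$\int xd_k\,dG_k^\rho=p^{-1}\E(gZ_k)$. The latter is zero by
Lemma~\ref{lem:ker}. So $d_1,d_2$ are admissible in \eqref{eq:nuis}.

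Put $H=\sum_{r,k}d_k(\alpha_{rk}^\rho)$ and
$\varphi_k^\rho=\varphi_k\widehat q_\rho$. We have
$\psi_\tau(O^\rho)=\psi_\tau(O)e^{\ii\rho\langle R\tau,\eta\rangle}$. By
\eqref{eq:ker} and the independence of $\eta$,
\[
 \E\{g\psi_\tau(O^\rho)\mid D\}
 =\Phi'_{\varphi^\rho}[\mu^\rho](R\tau)
 =\E\{H\psi_\tau(O^\rho)\mid D\}\quad\text{for all }\tau .
\]
Given $D$, the functions $\psi_\tau$ are nonzero multiples of all the Fourier
characters of the data, because $W(\beta)$ is invertible. Uniqueness of Fourier
transforms gives $\E(g\mid O^\rho)=\E(H\mid O^\rho)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}

\begin{proof}
Given the designs, the array $(x_j)$ is $m_0$-dependent, its error covariances
are bounded, and $a_j^{(4)}\ge1/m_0$. Hence \eqref{eq:lin} applies to almost
every sequence of designs. Integrating over designs gives
$\wh\beta-\beta=O_p(n^{-1/2})$.

We work on the event $\wh p\ge p/2$, which depends only on the designs and has
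probability tending to one. Write $C_z$ for any bound of the form
$Ce^{C|z|^2}$. These bounds belong to $L^2(\nu)$, so mean-square estimates with
constant $C_z$ at each $z$ yield estimates in $\HH$. For $b$ in a bounded set
and $r\le2$, the $r$th derivatives in $b$ of $\psi_\tau$, and of the
$\psi_{k,u}$ entering $\wh g$ at $z$, are bounded by $C_z(1+|Y|)^r$. The
component $Z(b)$ is affine in $b$ and bounded by $C|Y|$.

\emph{The value at $\beta$.}
Given the designs, the arguments $R_i\tau$ are fixed, and
$\wh\varphi_k(u;\beta)-\varphi_k(u)$ is an average of independent centred
variables bounded by $C_z$. Its $L^4$ norm is at most $C_zn^{-1/2}$. Expanding
the product shows that $\Phi_{\wh\varphi}-\Phi_\varphi$ equals
$\Phi'_\varphi[\wh\varphi-\varphi]$ up to an $L^2$ error $C_z/n$. The linear
term contributes
\[
 -\frac p{\wh p}\,\frac1{n^2}\sum_{i,i'}L(O_i,D_{i'})
\]
to $\wh g(\beta)$. The kernel $L$ is bounded by $C_z$ and centred in its first
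argument. Subtracting $\E_{D'}L(O_i,D')$ leaves a completely degenerate kernel,
whose double average, diagonal included, has $L^2$ norm at most $C_z/n$. Since
$p/\wh p=1+O_p(n^{-1/2})$, we obtain
\begin{equation}\label{eq:gbeta}
 \wh g(\beta)=\frac1n\sum_i\xi(O_i)+O_p(n^{-1}).
\end{equation}

\emph{The derivative.}
Near $\beta$, the second derivative of $\wh g$ is bounded by
$Cn^{-1}\sum_i(1+|Y_i|^2)=O_p(1)$. Taylor expansion about $\wh\beta$, together
with \eqref{eq:gbeta}, gives the stated expansion. It also shows that
$\wh J=-\partial\wh g(\beta)+O_p(n^{-1/2})$.

Under a true value $\beta'$, the mean of $\psi_\tau(O;b)$ given $D$ depends on
$(b,\beta')$ only through $W(b)W(\beta')^{-1}$. It is constant along
$b=\beta'$, so
\[
 \E(\partial_b\psi_\tau\mid D)=-\E(\psi_\tau S^\top\mid D).
\]
In particular, $\partial_b\wh\varphi_k(u;\beta)$ has conditional mean
$-\E\{\chi_k(u)S^\top\}$ and conditional variance at most $C_z/n$. Substituting
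in the product rule for $\partial\wh g(\beta)$, and averaging over the designs,
shows that its first component is that of $-J$ up to $O_p(n^{-1/2})$. For the
second component, $\E\,\partial_bZ=0$. Also $\E(ZS^\top)=0$ by
\eqref{eq:score}, because $\alpha$ and $E$ are independent and centred given
$D$. Thus $\wh J-J=O_p(n^{-1/2})$.

\emph{The covariance.}
Each of the four substitutions defining $\wh\xi_i$ has an average squared effect
of order $O_p(n^{-1})$. For $\wh\beta$ this follows from the derivative bound.
For $\wh\varphi$, $\wh p$ and the empirical law of the designs, it follows from
the variance of an average of bounded terms. So $\wh V$ is within
$O_p(n^{-1/2})$ of $n^{-1}\sum_i\xi(O_i)\otimes\xi(O_i)$. The first component of
$\xi$ is bounded. Every block of this average therefore converges at rate
$n^{-1/2}$, except possibly the average of $ZZ^\top$. That matrix has a bounded
moment of order $1+\delta/2$, and the von Bahr--Esseen inequality gives the rate
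$n^{-\gamma}$.

\emph{Continuity.}
If $\vartheta_n\to\vartheta$, couple the direct effects so that they converge in
$L^{2+\delta}$, using the same $D$ and $E$. By dominated convergence, $\xi$
converges in $L^2$, so $V$ converges. We have just expressed $J$ through
$\varphi$ and the means of $\partial_b\psi_\tau$ and $\partial_b\psi_{k,u}$.
These converge too, with domination by $C_z$, so $J$ converges.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eff}}

\begin{proof}
The matrix $\I_*$ of Section~\ref{sec:tech} is positive definite by
Lemma~\ref{lem:ker}.

\emph{Upper bound.}
Let $\vartheta_n\to\vartheta$. By Lemma~\ref{lem:exp}, $\I_\lambda$ is
continuous in $\vartheta$ for fixed $\lambda$. Monotonicity in $\lambda$ then
gives
\begin{equation}\label{eq:lsc}
 \I_{\rm sp}(\vartheta_n)\succeq\I_*(\vartheta_n)\succeq
 \I_{\lambda_n}(\vartheta_n)\succeq\I_*(\vartheta)-o(1)I_2 .
\end{equation}
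The resolvent identity and Lemma~\ref{lem:exp} yield
\[
 \bigl\|\wh J^*(\wh V+\lambda_n)^{-1}-J^*(V+\lambda_n)^{-1}\bigr\|
 =O_p(\lambda_n^{-2}n^{-\gamma})=o_p(1),
\]
and likewise $\wh\I-\I_{\lambda_n}(\vartheta_n)=o_p(1)$. When the expansion of
$\wh g(\wh\beta)$ is inserted in \eqref{eq:eff}, the error of $\wh\beta$ cancels.
We are left with
\[
 \sqrt n(\beff-\beta_n)
 =\I_{\lambda_n}^{-1}\frac1{\sqrt n}\sum_iS_{\lambda_n}(O_i)+o_p(1),
\]
where the right-hand side is evaluated at $\vartheta_n$. For
$\vartheta_n=\vartheta$, \eqref{eq:spectral} and the central limit theorem prove
(i). In general, the leading term is centred, with covariance at most
$\I_{\lambda_n}(\vartheta_n)^{-1}$. The truncated loss is bounded and uniformly
continuous. By \eqref{eq:lsc}, the upper limit of its expectation is at most
$c^\top\I_*(\vartheta)^{-1}c$. This holds for every sequence
$\vartheta_n\to\vartheta$, so a diagonal argument gives the upper bound in (iii).

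\emph{Least favourable submodels.}
Let $S^\rho$ be the score for $\beta$ at $\vartheta^\rho$. By \eqref{eq:score},
replacing $\alpha$ by $\alpha^\rho$ changes the complete-data score by $O(\rho)$
in $L^2$. The variable $O^\rho$ is a function of $(O,\eta)$, and
$\E(S^{\rm c}\mid O,\eta)=S$. Hence
\[
 S^\rho=\E(S\mid O^\rho)+O_{L^2}(\rho).
\]
Apply Lemma~\ref{lem:smooth} to both coordinates of $g=S-S_*$. Then
$\E(g\mid O^\rho)$ is a vector of nuisance scores at $\vartheta^\rho$, generated
by some $\R^2$-valued functions $d_1,d_2$, and
\[
 S^\rho-\E(g\mid O^\rho)=\E(S_*\mid O^\rho)+O_{L^2}(\rho).
\]
The covariance of this vector is at most $\I_*+C\rho I_2$ for $\rho\le1$. Thus
$\I_{\rm sp}(\vartheta^\rho)\preceq\I_*+C\rho I_2$, which with \eqref{eq:lsc}
proves (ii).

\emph{Lower bound.}
The constraints in \eqref{eq:nuis} define a closed subspace of finite
codimension, in which bounded functions are dense. We may therefore take $d_k$
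bounded, at the cost of increasing $C$. For small $\theta\in\R^2$, consider the
submodel with causal effects $\beta+\theta$ and effect laws
$(1-\theta^\top d_k)\,dG_k^\rho$. It lies in $\Theta$ and tends to
$\vartheta^\rho$ as $\theta\to0$. It is differentiable in quadratic mean, and its
information $\I^\rho$ satisfies
\[
 0\prec\I_{\rm sp}(\vartheta^\rho)\preceq\I^\rho\preceq\I_*+C\rho I_2 .
\]
We use the local asymptotic minimax theorem \citep[Theorem~8.11]{vdv98}. In such
a model, it bounds the limiting maximal risk over $\theta=O(n^{-1/2})$, for any
estimator and any bowl-shaped loss, below by the expected loss under
$\mathcal N\{0,(\I^\rho)^{-1}\}$. For fixed $\epsilon$ and small $\rho$, these
parameters eventually lie in $\mathcal U_\epsilon$. Letting $\rho\to0$, then
$\epsilon\to0$, and then $M\to\infty$ proves the lower bound in (iii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gain}}

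\begin{proof}
(i) Given $D$, the two columns of $Y$ are independent. By \eqref{eq:score},
each coordinate of $S$ is a finite sum of products of a centred function of the
first column and a centred function of the second. Let $g$ be a coordinate of
$S-S_*$, and split $\tau=\tau'+\tau''$ into its two columns, padded with zeros.
Then $\psi_\tau=\psi_{\tau'}\psi_{\tau''}$, and \eqref{eq:ker} with the product
rule gives
\[
 \E\bigl[g\{\psi_{\tau'}-\Phi_\varphi(R\tau')\}
 \{\psi_{\tau''}-\Phi_\varphi(R\tau'')\}\bigm|D\bigr]=0 .
\]
Characters span a dense subspace of $L^2$ of any probability law. So, given $D$,
the function $g$ is orthogonal to all products of centred functions of the two
columns, and hence to $S$. It is also orthogonal to $S_*$, so $g=0$.

(ii) Write $y=(y_1,y_2)$ for a block. Let $r_k$ be minus the logarithmic
derivative of the density of $y_k$, and put $\mathcal F_k=\E r_k(y_k)^2$, which
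is at most $\varsigma^{-2}$. The posterior mean of the direct effect is
$t_k=y_k-\varsigma^2r_k$, and $S=(r_1t_2,r_2t_1)^\top$. By (i),
\[
 \I_*=\begin{pmatrix}\mathcal F_1\E t_2^2&\iota\\
 \iota&\mathcal F_2\E t_1^2\end{pmatrix},\qquad
 \iota=(1-\varsigma^2\mathcal F_1)(1-\varsigma^2\mathcal F_2)\in[0,1],
\]
and $\E t_k^2=\sigma_k^2-\varsigma^2+\varsigma^4\mathcal F_k\to\sigma_k^2$. For
$f(y)=\tanh(y/\varsigma)$, integration by parts and the Cauchy--Schwarz
inequality give $\mathcal F_k\ge\{\E f'(y_k)\}^2$. Since $f'\ge0$, the atom at
zero makes this at least a positive multiple of $\varsigma^{-2}$. Inverting
$\I_*$ proves the first claim.

By the proofs of Proposition~S2 and Theorem~2 in \citet{mz26}, H-JADE is locally
a smooth function of its corrected moments. Here these are smooth functions of
$\varsigma^2$ and of the sample moments of orders one to four. Each coordinate
of its influence function is thus a polynomial in $y$ whose coefficients
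converge as $\varsigma\to0$. At $\varsigma=0$ the method returns $\beta$ from the
population moments for every $\beta$ near zero, so the limiting polynomial is
not constant. Both $G_k$ have infinite support, so this polynomial has positive
variance.
\end{proof}

\end{document}
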